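\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nash}{\textsc{Nash}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tractability of Mean Field Games:\\ A Complete Classification of the Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning algorithms for Mean Field Games are usually analyzed for monotone or potential interactions. We determine exactly how far these assumptions can be relaxed. Fix any smooth rule by which finitely many populations interact, through rewards or transitions, and let the finite horizon decision problems of the players vary. We prove that computing an equilibrium is polynomial, CLS-complete or PPAD-complete, according to an explicit condition on the rule. In the first two cases, polynomially many single-agent control problems suffice to reach exploitability $\varepsilon$, whatever the number of states. In the third, every algorithm based on best responses needs $2^{N^{\Omega(1)}}$ of them at horizon $N$, with no complexity assumption. For one population, the learnable rules are precisely the monotone and the potential reward couplings. For several populations, a further class of minimax rules is learnable.
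\end{abstract}

\section{Introduction}
Equilibria are hard to find in general games. Mean Field Games (MFGs) \cite{LL,HMC} offer a way around this difficulty for large populations, because a player who knows the evolution of the crowd faces an ordinary control problem. One may then hope to solve the game by calling a single-agent method, such as Reinforcement Learning, a moderate number of times.

Perrin et al.~\cite{Perrin} supported this hope by proving that continuous time Fictitious Play drives the exploitability to zero at rate $O(1/t)$. Their hypothesis, Lasry--Lions monotonicity, concerns only the interaction. The individual dynamics and rewards are arbitrary, which is what makes the method general. Potential interactions enjoy guarantees of the same kind \cite{CH}. On the other side, some specially constructed MFGs are PPAD-hard \cite{Yardim}. These results do not tell a modeler with a given interaction whether a general algorithm for it can exist.

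We answer this question for all smooth interactions on finite sets, with any number of populations and with population-dependent transitions. We obtain three results: (1) every interaction rule is polynomial, CLS-complete or PPAD-complete; (2) the same classification decides, unconditionally, whether the game reduces to polynomially many single-agent problems; and (3) the tractable side contains rules that are neither monotone nor potential, which a two-level averaging of best responses solves.

\section{Background on Finite Horizon Mean Field Games}
We extend the model of \cite{Perrin} to populations $k\in\{1,\dots,P\}$, and split its data into a fixed part and a variable part.

\textbf{Interaction rule:} Population $k$ has a finite set $\Y_k$ of \emph{locations}. A mean field is an element $\nu=(\nu^k)_k$ of $\mathcal D=\prod_k\Delta(\Y_k)$. A rule $\I$ consists of rewards $\bar r^k(y,\nu)$ and of distributions $q^k(\cdot|y,\nu)$ on a finite set of \emph{outcomes}, for $y\in\Y_k$. Both are $C^2$ in $\nu\in\mathcal D$.

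\textbf{Environment:} An environment consists of a horizon $N$ and, for each population, finite state and action sets, an initial distribution $\mu_0^k$, a location map $\ell^k(x,a)\in\Y_k$, rewards $\tilde r^k_n(x,a)\in[-1,1]$ and kernels $p^k_n$. At step $n\in\{0,\dots,N\}$, a player in state $x$ who takes action $a$ is at location $y=\ell^k(x,a)$. She receives $\tilde r^k_n(x,a)+\bar r^k(y,\nu_n)$ and moves according to
\[
o\sim q^k(\cdot|y,\nu_n),\qquad x'\sim p^k_n(\cdot|x,a,o),
\]
where $\nu^k_n$ is the distribution of the locations of population $k$.

The separable games of \cite{Perrin} correspond to $P=1$, constant $q$ and $\ell(x,a)=x$. Taking $\ell(x,a)=(x,a)$ and $x'=o$ gives general smooth rewards and transitions. Many states may share a location, so players can carry private variables such as a destination.

\textbf{Exploitability:} A profile $\pi=(\pi^k_n(a|x))$ induces a flow $\nu^\pi$. If $J^k(\pi',\nu)$ is the expected total reward of a player of population $k$ who uses $\pi'$ against the flow $\nu$, then
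\[
\phi^k(\pi)=\max_{\pi'}J^k(\pi',\nu^\pi)-J^k(\pi^k,\nu^\pi),\qquad \phi=\sum_k\phi^k .
\]

\textbf{Computing an equilibrium:} The input of $\Nash(\I)$ is an environment, given by rational tables, and a rational $\varepsilon>0$ in binary. The output is a profile with $\phi(\pi)\le\varepsilon$. Membership in a search class means reducibility to a problem of that class. Recall that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{CLS}.

\textbf{Learning from best responses:} In this second model the rule and $N$ are known, while the environment may be arbitrarily large. A \emph{query} specifies a population $k$, prices $g_n(y)$ and outcome distributions $q'_n(\cdot|y)$. The answer is an optimal policy for the single-agent problem with rewards $\tilde r^k_n+g_n\circ\ell^k$ and outcomes drawn from $q'$, ties being broken lexicographically. It comes with the location distributions of this policy and its expected sum of the $\tilde r^k_n$. An iteration of Fictitious Play makes one query per population.

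\section{Classification of the Interaction Rules}
Let $T_k=\{v\in\R^{\Y_k}:\sum_y v(y)=0\}$ and $T=\bigoplus_kT_k$. For $u,v\in T$, set
\[
B_\nu(u,v)=\sum_k\sum_{y\in\Y_k}u^k(y)\,D_\nu\bar r^k(y,\nu)[v].
\]

\textbf{Components:} Population $k$ \emph{depends on $l$ through rewards} if $B_\nu(u,v)\neq0$ for some $\nu$, $u\in T_k$ and $v\in T_l$. It \emph{depends on $l$ through dynamics} if $q^k$ is not constant in $\nu^l$. We allow $k=l$. The \emph{components} are the strongly connected components of the graph formed by both kinds of dependence. A component is \emph{separable} if none of its members depends on one of its members through dynamics.

\textbf{Monotone components:} A component $C$ is \emph{monotone} if it is separable and there are weights $w_k>0$ such that
\[
\sum_{k\in C}w_k\,\ip{\nu^k-\nu'^k}{\bar r^k(\cdot,\nu)-\bar r^k(\cdot,\nu')}\le0
\]
whenever $\nu$ and $\nu'$ agree outside $C$.

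\textbf{Minimax components:} A component $C$ is \emph{minimax} if it is separable and there are weights $w_k\ne0$ and a $C^2$ function $\Phi$ on $\mathcal D$ such that
\begin{equation}\label{eq:pot}
D\Phi(\nu)[v]=w_k\ip{v}{\bar r^k(\cdot,\nu)}\qquad(k\in C,\ v\in T_k),
\end{equation}
and $\Phi$ is jointly convex in the $\nu^k$ with $w_k<0$. Thus some populations increase $\Phi$, the others decrease it, and only the latter need convexity. Potential games are the case where all weights are positive.

\textbf{Types:} A rule has \emph{type I} if all its components are monotone. It has \emph{type II} if each component is monotone or minimax and at least one is not monotone. Otherwise it has \emph{type III}.

For statements about running time, we assume that $\bar r$, $q$, and some choice of the above weights and potentials when they exist, can be evaluated to $b$ bits in time polynomial in $b$ and the length of the argument. This is automatic when $\bar r$ and $q$ are polynomials with rational coefficients. The admissible weights then form semialgebraic sets over $\mathbb Q$, so they can be taken algebraic, and the type is decidable.

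\begin{theorem}\label{thm:main}
Fix a rule $\I$.
\begin{enumerate}
\item If $\I$ has type I, then $\Nash(\I)$ is solvable in polynomial time.
\item If $\I$ has type II, then $\Nash(\I)$ is CLS-complete. It is solvable in time polynomial in the input size and $1/\varepsilon$.
\item If $\I$ has type III, then $\Nash(\I)$ is PPAD-complete, even for $\varepsilon=1$.
\end{enumerate}
Both hardness statements hold for environments with two actions.
\end{theorem}

\begin{theorem}\label{thm:query}
If $\I$ has type I or II, then $\poly(N,1/\varepsilon)$ queries suffice to find a mixture of the returned policies with exploitability at most $\varepsilon$, whatever the numbers of states and actions.

If $\I$ has type III, there is $c>0$ with the following property. For all large $N$, a randomized algorithm that finds a profile with $\phi\le1$ with probability at least $2/3$, in every environment of horizon $N$, needs $2^{N^c}$ queries in the worst case.
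\end{theorem}

The proofs are in the appendices. The main step is to show that \emph{every} failure of the conditions above can be exploited. An environment can lead the crowd past any finite list of mean fields, so the derivatives of the rule at different points add up. If no monotonicity weights exist, a separation argument produces a population that reinforces its own choices. This is enough to encode any quadratic program. We then send a signal around a cycle of populations, in both directions. If the two gains differ for some cycle, any affine game can be encoded. If they always agree, a potential with signed weights exists. In that case either the component is minimax, or both sides reinforce their choices and any quadratic min-max problem can be encoded.

\textbf{Common noise:} Suppose that $\tilde r$ and $p$ also depend on a common noise whose tree of histories is listed explicitly. Both theorems still hold, with the number of histories in place of $N$. In Appendix~\ref{app:alg}, sums over time become sums over histories weighted by their probabilities, which preserves monotonicity, potentials and convexity. The lower bounds need no common noise.

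\section{Examples}
\subsection{One Population and the Beach Bar}
For $P=1$ and $q$ independent of $\nu$, Theorem~\ref{thm:main} reads as follows. A Lasry--Lions monotone coupling is polynomial, a potential coupling that is not monotone is CLS-complete, and \emph{every other coupling is PPAD-complete}. If $q$ depends on $\nu$ at all, for instance because crowds slow the players down, the rule is PPAD-complete whatever its rewards.

Take as locations the circular beach of \cite{Perrin}, with an even number $M\ge4$ of sites. Let players dislike the crowd at their own site and just ahead:
\[
\bar r(y,\nu)=-\nu(y)-\kappa\,\nu(y+1),\qquad\kappa>0 .
\]
In Fourier coordinates $B(v,v)=-\sum_{j\neq0}(1+\kappa\cos(2\pi j/M))|\hat v_j|^2$, and $B$ is not symmetric. The rule is therefore polynomial for $\kappa\le1$ and PPAD-complete for $\kappa>1$. If $\nu(y+1)$ is replaced by the average of $\nu(y-1)$ and $\nu(y+1)$, the rule is CLS-complete for $\kappa>1$.

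\subsection{Predators and Prey}
Let two populations share at least two locations, with
\[
\bar r^1(y,\nu)=a_1\nu^1(y)+\nu^2(y),\qquad \bar r^2(y,\nu)=a_2\nu^2(y)-\nu^1(y).
\]
Call population $k$ gregarious if $a_k>0$. Equation~\eqref{eq:pot} has a solution exactly when $w_1=-w_2$. If $w_k<0$, then $\Phi$ is convex in $\nu^k$ exactly when $a_k\le0$. The rule is thus polynomial, CLS-complete or PPAD-complete according as zero, one or two populations are gregarious. The middle case is learnable, although no positive weights make it monotone or potential.

\section{Related Work}
\textbf{Learning in MFGs:} Convergence is known for potential games \cite{CH} and for monotone games with one or several populations \cite{Perrin,OMD}. Polynomial guarantees under monotonicity appear in \cite{HuZhang}, and \cite{Hough} proves convergence of the discrete iteration for monotone variational inequalities. The link between Fictitious Play and the Frank--Wolfe method is developed in \cite{Geist}. See \cite{GL} for a recent account, and \cite{Bench} for a taxonomy of benchmark games. Weighted monotonicity goes back to Rosen \cite{Rosen}. Our upper bounds combine known optimization methods \cite{NOR,Jaggi,Nouiehed}. The appearance of CLS under one-sided convexity parallels adversarial team games \cite{Team}.

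\textbf{Complexity of equilibria:} The closest work is that of Yardim, Goldman and He \cite{Yardim}, who prove PPAD-completeness when the interaction is part of the input. We fix the interaction and classify all choices, in the spirit of Schaefer's dichotomy \cite{Schaefer} and of the characterization of cost functions in \cite{HK}. Our reductions start from \cite{QP,Pure,Bab}.

Hardness of min-max problems on boxes is due to Bernasconi and Castiglioni \cite{BC}, with quadratic and black-box versions in \cite{BCCH1,BCCH2}. Appendix~\ref{app:minmax} proves the forms that we need using their construction, and we claim no novelty for it. Property~\ref{p:quad} is a version for decision processes of the logarithmic-depth approximations of the parabola by neural networks \cite{Yar,HKS}. The cycle argument in Appendix~\ref{app:structure} adapts Kolmogorov's criterion for reversibility.

\section{Conclusion}
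An interaction rule admits an efficient learning algorithm for all environments exactly when each of its components is monotone or minimax. For one population, the two classical assumptions are thus the only possible ones. The lower bounds concern the worst environment, so a particular game of type III may well be easy. Any guarantee for it must use something about the environment, as order structure, displacement convexity and strong regularization do. We have not treated stationary games.

\appendix
\section{Algorithms}\label{app:alg}
Constants may depend on the rule, and $|\cdot|$ is the Euclidean norm. For rules of type I or II we solve the components one at a time, each after those on which it depends. Fix a component $C$ and the policies of the earlier ones. Later populations change $\bar r^k(y,\nu)$, for $k\in C$, only by a term independent of $y$. This does not affect $\phi^k$, so we freeze them arbitrarily.

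Since $C$ is separable, its populations now have fixed transitions. In the Turing model we round these transitions and the earlier flows to $b$ bits. This changes every $\phi^k$ by at most $2^{\poly-b}$, which is negligible for a polynomial $b$.

Summarize a policy of $k\in C$ by $\omega^k=(\nu_0^k,\dots,\nu^k_N,\rho^k)$, where $\rho^k$ is the expected sum of the $\tilde r^k_n$. Summaries form a polytope $K_k$, a linear image of the polytope of state-action occupancies. A convex combination of summaries is realized by a mixture of policies, or equivalently by their occupancy-weighted average \cite{Perrin}. Let $K=\prod_{k\in C}K_k$, and write $\nu(\omega)$ for the flow coordinates of $\omega\in K$. Then
\[
\phi^k(\omega)=\max_{\omega'\in K_k}\ip{R^k(\omega)}{\omega'-\omega^k},\qquad
R^k(\omega)=\big(\bar r^k(\cdot,\nu_0),\dots,\bar r^k(\cdot,\nu_N),1\big).
\]
Put $R=(w_kR^k)_{k\in C}$, which depends only on $\nu(\omega)$. Let $\Lambda=\poly(N)\ge1$ bound $|\omega|$, the diameter of $K$, $|R|$ and the Lipschitz constant of $R$.

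One query maximizes over $K_k$ any linear form with a positive coefficient on $\rho^k$. We also use the following fact \cite{Jaggi}. For a smooth concave $F$, the Frank--Wolfe method finds a point whose \emph{gap} $\max_{\omega'}\ip{\nabla F(\omega)}{\omega'-\omega}$ is at most $\theta$, using a number of linear maximizations polynomial in $1/\theta$, the diameter and the smoothness constant.

\begin{property}\label{p:mono}
If $C$ is monotone, then $\sum_{k\in C}\phi^k\le\varepsilon$ can be reached with $\poly(N,1/\varepsilon)$ queries. It can also be reached in time polynomial in the input size and $\log(1/\varepsilon)$.
\end{property}
\begin{proof}
It suffices to find, for $\theta=(\varepsilon/\poly)^2<1$, points $\omega_t\in K$ and convex weights $\tau_t$ with
\begin{equation}\label{eq:cert}
\sum_t\tau_t\ip{R(\omega_t)}{\omega'-\omega_t}\le\theta\qquad\text{for all }\omega'\in K.
\end{equation}
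Indeed, let $\bar\omega=\sum_t\tau_t\omega_t$. Monotonicity gives $\ip{R(\omega')}{\omega'-\bar\omega}\le\theta$ for all $\omega'$. Applying this at $\bar\omega+\sqrt\theta(\omega'-\bar\omega)$ yields $\sum_kw_k\phi^k(\bar\omega)\le(1+\Lambda^3)\sqrt\theta$.

With queries, let $\alpha=\theta/\Lambda^4$, and let $\omega_{t+1}$ have gap at most $\alpha\theta/4$ for the function $\alpha\ip{R(\omega_t)}{\omega}-\frac12|\nu(\omega-\omega_t)|^2$. Put $d_t=|\nu(\omega_{t+1}-\omega_t)|$. The gap inequality and the Lipschitz bound give
\[
\alpha\ip{R(\omega_{t+1})}{\omega'-\omega_{t+1}}\le\tfrac12|\nu(\omega'-\omega_t)|^2-\tfrac12|\nu(\omega'-\omega_{t+1})|^2-\tfrac12d_t^2+\alpha\Lambda^2d_t+\tfrac{\alpha\theta}4 .
\]
Since $\alpha\Lambda^2d_t-d_t^2/2\le\alpha\theta/2$, averaging over $\lceil2\Lambda^2/(\alpha\theta)\rceil$ steps proves \eqref{eq:cert}.

For the time bound we follow \cite{NOR}. Run the ellipsoid method \cite{GLS} in the affine hull of the occupancy polytope. Cut an infeasible center by a violated constraint. At a feasible center with summary $\omega_t$, keep the half-space $\ip{R_t}{\omega'-\omega_t}\ge0$, where $R_t$ is rational and within $\theta/(2\Lambda)$ of $R(\omega_t)$. If this cut is trivial, $\omega_t$ alone satisfies \eqref{eq:cert}. Suppose that a feasible point had $\ip{R_t}{\omega'-\omega_t}>\theta/2$ for all $t$. Then a copy of the polytope, shrunk towards this point by a factor $\theta/\poly$, would survive all cuts. By volume, this is impossible after polynomially many steps. Hence $\max_{\omega'}\min_t\ip{R_t}{\omega'-\omega_t}\le\theta/2$, and the dual linear program provides the weights $\tau_t$.
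\end{proof}

\begin{property}\label{p:minimax}
If $C$ is minimax, then $\sum_{k\in C}\phi^k\le\varepsilon$ can be reached with $\poly(N,1/\varepsilon)$ queries, or in time polynomial in the input size and $1/\varepsilon$. For binary $\varepsilon$, the problem is in PLS.
\end{property}
\begin{proof}
Split $\omega=(\omega_+,\omega_-)$ according to the signs of the weights. The function $F(\omega)=\sum_kw_k\rho^k+\sum_n\Phi(\nu_n)$ has gradient $R$ along $K$ and is convex in $\omega_-$. For $\theta=\varepsilon/\poly$, define
\[
f(\omega_+)=\min_{\omega_-}\big[F(\omega_+,\omega_-)+\theta|\nu(\omega_-)|^2\big].
\]
By strong convexity in $\nu(\omega_-)$, the flow of a minimizer is unique and $(\Lambda/2\theta)$-Lipschitz in $\omega_+$. By Danskin's theorem, $\nabla f=(w_kR^k)_{w_k>0}$, evaluated at a minimizer. This gradient is $\Lambda'$-Lipschitz for some $\Lambda'=\poly/\theta\geq1$.

At a minimizer, the optimality condition gives $\sum_{w_k<0}|w_k|\phi^k\le2\theta\Lambda^2$, and the gap of $f$ equals $\sum_{w_k>0}w_k\phi^k$. If this gap is at most $\theta$, we are done. Otherwise, averaging $\omega_+$ with a best response, with weight $\theta/(\Lambda'\Lambda^2)$ on the latter, increases $f$ by at least $\theta^2/(2\Lambda'\Lambda^2)$. As $|f|\le\poly(N)$, there are at most $\poly/\theta^3$ such steps.

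An inner solution with gap $\theta'$ gives $f$ within $\theta'$ and the minimizing flow within $\sqrt{\theta'/\theta}$. So accuracy $(\theta/\poly)^{O(1)}$ preserves half of each increase and the final bounds up to a factor two. Such a solution is found by Frank--Wolfe with polynomially many queries. It is also found by convex programming in time polynomial in the input size and $\log(1/\theta)$ \cite{GLS}.

In the Turing model, we round the policies of the positive populations to $b=O(\log(\poly/\theta))$ bits after each step. For PLS, take these rounded policies as solutions, a fixed $b$-bit approximation of $f$ as objective, and the rounded step as the only neighbor. For $b$ large enough, every local optimum has gap at most $\theta$.
\end{proof}

\begin{property}\label{p:ppad}
For every rule, $\Nash(\I)$ is in PPAD.
\end{property}
\begin{proof}
Let $Q$ be the $Q$-function of $\pi$ against $\nu^\pi$. Map each $\pi^k_n(\cdot|x)$ to the projection of $\pi^k_n(\cdot|x)+Q^k_n(x,\cdot)$ on the simplex. Extend this map to the cube by first projecting on the simplices. It is $2^{\poly}$-Lipschitz and can be evaluated to any precision in polynomial time.

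Interpolate its rounded values on the Kuhn triangulation of an exponentially fine grid. The interpolant is uniformly close to it, $2^{\poly}$-Lipschitz, and exactly computable in polynomial time. Finding a point that such a map moves by at most $\theta$ is in PPAD \cite{EY}. For the resulting profile, the projection inequality gives $\max_aQ^k_n(x,a)-\ip{\pi^k_n(\cdot|x)}{Q^k_n(x,\cdot)}\le\poly\cdot\theta$ everywhere. Backward induction gives $\phi\le\poly\cdot\theta$.
\end{proof}

\section{From Variational Inequalities to Environments}\label{app:env}
From now on, $\poly$ is a polynomial in the size of the instance being reduced. A real number is \emph{tame} if its absolute value is at most $\poly$ and $b$ of its bits can be computed in time polynomial in the size and $b$. Boxes are nondegenerate and have integer endpoints bounded by $\poly$.

A point $z$ of a box $Z\subset\R^m$ is a \emph{$\delta$-solution} for a field $g:Z\to\R^m$ if, for every $i$,
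\[
g_i(z)>\delta\ \Rightarrow\ z_i\text{ is at its upper bound},\qquad
g_i(z)<-\delta\ \Rightarrow\ z_i\text{ is at its lower bound}.
\]
Equivalently, $z$ is a $0$-solution for $g+e$, for some constant vector with $|e|_\infty\le\delta$.

We first show that a player can be charged a quadratic cost with exponential accuracy.

\begin{property}\label{p:quad}
For each $L$ there is a decision process with two actions and $O(L)$ states and steps that outputs a bit $a$. Its expected cost $\mathcal C$ satisfies $\mathcal C\ge(\mathbb Ea)^2/2$ under every policy, and for every $u\in\R$,
\[
\max_\pi\,(u\,\mathbb Ea-\mathcal C)\ \ge\ \max_{t\in[0,1]}(ut-t^2/2)-4^{-L}.
\]
\end{property}
\begin{proof}
The states are $F_j,H_j$ for $0\le j\le L$, and the process starts at $F_L$. At $F_{j+1}$ the player chooses between $F_j$ and $H_j$, at no cost. At $H_{j+1}$ a fair coin makes this choice, at cost $-4^{-(j+1)}/8$. At $F_0$ she chooses $a$ and pays $a/2$. At $H_0$ the bit is a fair coin and she pays $1/8$.

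Let $f_j,h_j$ be the optimal values when the bit earns $ua$. Put $\psi(t)=ut-t^2/2$ and $\mathcal G_j=2^{-j}\mathbb Z\cap[0,1]$. We claim that $f_j=\max_{\mathcal G_j}\psi$ and $h_j=\max_{\mathcal G_{j+1}\setminus\mathcal G_j}\psi$. This holds for $j=0$, and the induction step for $f_{j+1}=\max(f_j,h_j)$ is clear.

On any set, $\psi$ is maximized at the point nearest to $u$. Let $[t,t+d]$, with $d=2^{-(j+1)}$, be a cell of $\mathcal G_{j+1}$ nearest to $u$. Its two endpoints attain $f_j$ and $h_j$, and its midpoint is a nearest point of $\mathcal G_{j+2}\setminus\mathcal G_{j+1}$. The claim follows from
\[
h_{j+1}=\tfrac12\big(\psi(t)+\psi(t+d)\big)+d^2/8=\psi(t+d/2).
\]
The formula for $f_L$ gives the second assertion. It also gives $u\,\mathbb Ea-\mathcal C\le u^2/2$ for all $u$ and all policies, and $u=\mathbb Ea$ gives the first.
\end{proof}

\textbf{Probes:} Give each variable $z_i$ a \emph{label} $k(i)$, which is a population. A \emph{probe} is a matrix
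\begin{equation}\label{eq:probe}
\Gamma_{ij}=B_\nu(Ve_i,Ve_j)+h_i\,Dq_*(\nu)[Ve_j].
\end{equation}
Here $\nu$ is a rational interior point of $\mathcal D$, and $V:\R^m\to T$ is linear with $Ve_i\in T_{k(i)}$. The function $q_*$ is one entry $q^{k_*}(o_*|y_*,\cdot)$, and $h_i=0$ unless $k(i)=k_*$. For a given rule we will use a fixed finite set of base points $\nu$. The derivatives of the rule there are tame, by finite differences.

\begin{property}\label{p:env}
Let $G$ be a sum of $\poly$ probes with tame $V$ and $h$, and let $b$ be tame. Let
\[
c(z)=\tfrac12\sum_i\lambda_iz_i^2+c_0(z_S),
\]
where the $\lambda_i\ge0$ are tame rationals, $S$ is a possibly empty set of variables with a common label, and $c_0$ is convex with $C^2$ norm at most $\poly$. For every box $Z$ and $\delta\in(0,1)$, there are an environment of horizon $\poly+O(\log(1/\delta))$ and $\varepsilon=(\delta/\poly)^4$ such that any profile with $\phi\le\varepsilon$ yields a $\delta$-solution for $Gz+b-\nabla c(z)$.

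If $S$ is empty, the environment has two actions, and construction and decoding take time polynomial in the size and $\log(1/\delta)$. In general, the decoding does not use $c_0$.
\end{property}
\begin{proof}
Rescaling each coordinate affinely preserves the form of the problem and multiplies each coordinate of the field by a side length, which is at least one. So assume $Z=[0,1]^m$. Let $\eta=\delta/\poly$ be small and rational, and let $\sigma=\eta^2/m$. Round each $V$ and $h$ to rationals within $\eta$, keeping $Ve_i\in T_{k(i)}$.

Partition the variables into \emph{blocks}: $S$ and the remaining singletons. Each block is played by a group of mass $1/m$, with its own states, in the population given by its label. The rest of each population is idle.

\emph{Choice stage.} Each population stays at a fixed location, and outcomes are ignored. A player of block $I$ produces a vector $a\in[0,1]^I$ and pays $\sigma$ times a cost with expectation $\mathcal C$. For a singleton $\{i\}$, use Property~\ref{p:quad} with costs multiplied by $\lambda_i$ and $L=O(\log(\poly/\eta))$. For $S$, she picks $a$ from a grid in one move, at cost $c_S(a)$. Here $c_I$ denotes the part of $c$ that belongs to block $I$. In both cases, for every $u$,
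\begin{equation}\label{eq:menu}
\mathcal C\ge c_I(\mathbb Ea),\qquad
\max_\pi\big(\ip{u}{\mathbb Ea}-\mathcal C\big)\ge\max_{t\in[0,1]^I}\big(\ip ut-c_I(t)\big)-\eta^2 .
\end{equation}
For $S$, the first inequality is Jensen's. The second holds for a fine enough grid, because each $t$ is the mean of a lottery on the vertices of its cell. The vector $a$ is stored in the state and extended by zeros to $\R^m$. Idle players have $a=0$. Define $z_I=\mathbb Ea$ for each block.

\emph{Probe stage.} There is one step per probe, and actions have no effect. A player of population $k$ with vector $a$ is sent to a location drawn from $\nu^k+\eta Va$. The mean field is therefore $\nu'=\nu+\eta Vz/m$. If $k=k_*$ and she sees location $y_*$ and outcome $o_*$, her next state records this. She then receives the bonus $\eta\ip ha/(\nu^k+\eta Va)(y_*)$ at the next step, with one final step added to pay the last bonus. Up to a term independent of $a$, her expected gain from the probe is
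\[
\eta\ip{Va}{\bar r(\nu')}+\eta\ip ha\,q_*(\nu')
=\big\langle a,\ \eta\big(V^\top\bar r(\nu)+h\,q_*(\nu)\big)+\sigma\Gamma z+O(\poly\cdot\eta^3)\big\rangle .
\]
We also pay her $\ip a{b'}$ once, where $b'$ is rational and within $\eta^3$ of $\sigma b-\eta\sum_{\text{probes}}(V^\top\bar r(\nu)+hq_*(\nu))$. For small $\eta$, all probabilities are valid and all individual rewards lie in $[-1,1]$.

\emph{Decoding.} Up to a term that she cannot affect, a player earns $\sigma(\ip{u}{\mathbb Ea}-\mathcal C)$, where $u=Gz+b+O(\poly\cdot\eta)$. The exploitability is $1/m$ times the sum of the regrets of the blocks, which are nonnegative. If $\phi\le\varepsilon:=\sigma\eta^2/m$, then \eqref{eq:menu} gives, for every block,
\[
\ip{u_I}{t-z_I}-c_I(t)+c_I(z_I)\le2\eta^2\qquad(t\in[0,1]^I).
\]
Take $t=z_I\pm\eta e_i$. We find $u_i-\partial_ic(z)\le\poly\cdot\eta$ if $z_i\le1-\eta$, and $u_i-\partial_ic(z)\ge-\poly\cdot\eta$ if $z_i\ge\eta$. Round the coordinates below $\eta$ to $0$ and those above $1-\eta$ to $1$. The result is a $(\poly\cdot\eta)$-solution.
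\end{proof}

\section{What a Rule Can Encode}\label{app:structure}
A \emph{P-matrix} is a matrix whose principal minors are all positive. A \emph{gadget} is a fixed matrix $\Gamma$ on labeled variables, divided into \emph{terminals} $\tau$ and \emph{internal variables} $\iota$. It must be a sum of probes with rational $V,h$, minus a nonnegative rational diagonal supported on $\iota$, and $-\Gamma_{\iota\iota}$ must be a P-matrix. Its \emph{response} is
\[
\Sigma=\Gamma_{\tau\tau}-\Gamma_{\tau\iota}\Gamma_{\iota\iota}^{-1}\Gamma_{\iota\tau}.
\]
A matrix $G$ is \emph{buildable} if one can find, in polynomial time, labels and a decomposition
\[
G=\sum_jW_j^\top\Sigma_jW_j-\diag(\lambda).
\]
Here the $\Sigma_j$ are responses of gadgets from a fixed finite list, and the $\lambda_i\ge0$ are tame rationals. Each $W_j$ is tame and feeds every terminal with a combination of variables that carry the label of that terminal.

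\begin{property}\label{p:build}
The conclusion of Property~\ref{p:env} holds for $Gz+b-\nabla c_0(z_S)$ whenever $G$ is buildable and the variables of $S$ have a common label.
\end{property}
\begin{proof}
For each term $j$, with gadget $\Gamma^j$, add a fresh copy $\xi_j$ of its internal variables. Use the fields
\[
\sum_jW_j^\top\big(\Gamma^j_{\tau\tau}W_jz+\Gamma^j_{\tau\iota}\xi_j\big)-\diag(\lambda)z+b-\nabla c_0\quad\text{for }z,\qquad
\Gamma^j_{\iota\tau}W_jz+\Gamma^j_{\iota\iota}\xi_j\quad\text{for }\xi_j .
\]
If $U$ is a linear substitution that respects labels and $\Gamma$ is a probe with data $(V,h)$, then $U^\top\Gamma U$ is a probe with data $(VU,U^\top h)$. So Property~\ref{p:env} applies to this system.

At a $\delta'$-solution with $\delta'\le1$, the vector $\xi_j$ is a $0$-solution for its field plus some $e$ with $|e|_\infty\le\delta'$. So is $\xi^*=-(\Gamma^j_{\iota\iota})^{-1}(\Gamma^j_{\iota\tau}W_jz+e)$, provided the box of $\xi_j$ is a large enough polynomial box. Comparing the two, $d=\xi_j-\xi^*$ satisfies $d_i(-\Gamma^j_{\iota\iota}d)_i\le0$ for all $i$. For a P-matrix this forces $d=0$ \cite{GN}. Substituting $\xi_j=\xi^*$ shows that $z$ is a $(\poly\cdot\delta')$-solution for the desired field.
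\end{proof}

The next property is the core of the classification.

\begin{property}\label{p:structure}
(i) If the rule does not have type I, every tame symmetric matrix is buildable.

(ii) If the rule has type III, there is a tame constant $\kappa>0$ such that every tame matrix
\[
\begin{pmatrix}G_1&U\\-\kappa U^\top&G_2\end{pmatrix},\qquad G_1,G_2\text{ symmetric},
\]
is buildable, with a common label for the variables of the first block.
\end{property}
\begin{proof}
An \emph{amplifier} at $k$ is a gadget with one terminal, labeled $k$, and positive response.

\emph{Step 1: sufficient gadgets.} With an amplifier at $k$ we can build $t\,vv^\top$ on variables labeled $k$, for all tame $v$ and $t\ge0$, by taking $W=\sqrt{t/\Sigma}\,v^\top$. If $G$ is a symmetric $m\times m$ matrix and $t$ is an integer bounding its entries, then
\[
G+mtI=\sum_i(t+G_{ii})e_ie_i^\top+\sum_{i<j}\sum_{\pm}\tfrac12(t\pm G_{ij})(e_i\pm e_j)(e_i\pm e_j)^\top .
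\]
So one amplifier gives (i). Each of the following situations gives (ii).
\begin{itemize}
\item[(a)] There are an amplifier at $k$ and a gadget with two terminals labeled $k$ such that $\Sigma_{12}\ne\Sigma_{21}$. For any $G$ and $i<j$, feed this gadget with $(z_i,t_{ij}z_j)$, where $t_{ij}=(G_{ij}-G_{ji})/(\Sigma_{12}-\Sigma_{21})$. What remains of $G$ is symmetric. Hence every tame matrix is buildable.
\item[(b)] There are amplifiers at $k$ and $l$, and a gadget with terminals labeled $(k,l)$ such that $\kappa=-\Sigma_{21}/\Sigma_{12}>0$. Label the two blocks $k$ and $l$. For $i$ in the first block and $j$ in the second, feed the gadget with $(z_i,U_{ij}z_j/\Sigma_{12})$. What remains is block diagonal and symmetric.
\end{itemize}

\emph{Step 2: amplifiers from negative minors.} Let $G$ be a sum of probes with rational data such that $-G$ has a negative principal minor. We claim that one of its labels has an amplifier. Choose a small rational $t>0$ such that $A=tI-G$ has a negative principal minor and no zero one. Take a minimal set $I$ with $\det A_{II}<0$, an index $i\in I$, and $\iota=I\setminus\{i\}$. Then $A_{\iota\iota}$ is a P-matrix. Restrict $G$ to $I$ and subtract $t$ on the diagonal of $\iota$. This is a gadget with terminal $i$ and response
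\[
G_{ii}+G_{i\iota}A_{\iota\iota}^{-1}G_{\iota i}=t-\det A_{II}/\det A_{\iota\iota}>0 .
\]

\emph{Step 3: chains.} A \emph{link} from $k$ to $l$ is a $2\times2$ probe with rational data and labels $(k,l)$. Write $\alpha$ and $\beta$ for its $(1,2)$ and $(2,1)$ entries. If $k$ depends on $l$, there is such a link with $\alpha\ne0$.

Consider links along a walk $k_0,\dots,k_L$. Place the $j$th link on the variables $j-1$ and $j$, and add them up. Subtract a large constant on the diagonal entries $1,\dots,L-1$, so that $-\Gamma_{\iota\iota}$ is a P-matrix. This \emph{chain} is a gadget with terminals $0$ and $L$. The matrix is tridiagonal, so the cofactor formula gives
\begin{equation}\label{eq:chain}
\Sigma_{12}=\frac{\prod_j\alpha_j}{\det(-\Gamma_{\iota\iota})},\qquad
\Sigma_{21}=\frac{\prod_j\beta_j}{\det(-\Gamma_{\iota\iota})}.
\end{equation}

\emph{Step 4: a component that is not separable.} Let $k$ depend on $l$ through dynamics, with both in the same component. Choose $v\in T_l$ and an entry $q_*$ of $q^k$ with $Dq_*(\nu)[v]\ne0$. In \eqref{eq:probe}, take $Ve_1=0$, $Ve_2=v$ and $h=(t,0)$. This link from $k$ to $l$ has zero first column, and only its entry $\alpha=t\,Dq_*(\nu)[v]$ depends on $t$. If $l\ne k$, continue it back to $k$ by links with $\alpha\ne0$. The resulting chain has response
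\[
\begin{pmatrix}0&t\gamma\\0&\gamma'\end{pmatrix},
\]
where $\gamma\ne0$ and $\gamma'$ do not depend on $t$. Choose a rational $t\ne0$ with $t\gamma+\gamma'>0$. Identifying the two terminals gives an amplifier, so (a) holds.

\emph{Step 5: a separable component $C$ that is not monotone has an amplifier.} From now on, all probes have $h=0$. Let $\mathcal K\subset\R^C$ be the convex cone generated by the vectors $(B_\nu(v^k,v))_{k\in C}$, for interior $\nu$ and $v=\sum_{k\in C}v^k$ with $v^k\in T_k$.

Suppose that $\mathcal K$ misses the open positive orthant. Separation gives a nonzero $w\ge0$ with $\sum_kw_kB_\nu(v^k,v)\le0$ for all $\nu$ and $v$. If some weight vanished, strong connectivity would give a population $k$ depending on a population $l$, with $w_k>0=w_l$. Take $u\in T_k$ and $u'\in T_l$ with $B_\nu(u,u')\ne0$. Then $v=u+tu'$ violates the inequality for a suitable $t$. So $w>0$, and integration along segments shows that $C$ is monotone. This is a contradiction.

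Hence there are finitely many pairs $(\nu_j,v_j)$, which we may take rational, such that $G_{kl}=\sum_jB_{\nu_j}(v_j^k,v_j^l)$ has positive row sums. This matrix is a sum of probes with one variable per population. The positive diagonal matrix $E=\diag(G\mathbf 1)$ satisfies $\det(E-G)=0$. If all principal minors of $-G$ were nonnegative, expanding the determinant would give $\det(E-G)\ge\det E>0$. So Step 2 gives an amplifier at some $k_0\in C$. Together with Step 4, this proves (i).

\emph{Step 6: asymmetry or a signed potential.} Assume now that $C$ is not minimax either. If some chain in $C$ from $k_0$ to $k_0$ has $\prod\alpha_j\ne\prod\beta_j$, then (a) holds by \eqref{eq:chain}. Assume that there is none.

For each $k\in C$, fix chains from $k_0$ to $k$ and back, with all $\alpha_j\ne0$ (empty if $k=k_0$). Their concatenation shows that all their $\beta_j$ are nonzero. Let $w_k=\prod\alpha_j/\prod\beta_j$ along the outward chain. The same ratio along the return chain is then $1/w_k$. Now insert any link from $k$ to $l$ between the outward chain of $k$ and the return chain of $l$. We obtain $w_k\alpha=w_l\beta$. By density,
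\begin{equation}\label{eq:sym}
w_kB_\nu(u,v)=w_lB_\nu(v,u)\qquad(k,l\in C,\ u\in T_k,\ v\in T_l,\ \nu\in\mathcal D).
\end{equation}
By the Poincar\'e lemma in the variables $(\nu^k)_{k\in C}$, there is a $C^2$ function $\Phi$ satisfying \eqref{eq:pot}.

\emph{Step 7: both sides have amplifiers.} Let $C_+$ and $C_-$ be the sets of populations with positive and negative weights. Neither $(w,\Phi)$ nor $(-w,-\Phi)$ makes $C$ minimax. So $\Phi$ is not convex in the variables of $C_-$, and not concave in those of $C_+$. For each sign, there are therefore rational $\nu$ and $v^k\in T_k$ such that $G=(B_\nu(v^k,v^l))_{k,l\in C_\pm}$ satisfies $\mathbf 1^\top\diag(|w|)\,G\,\mathbf 1>0$.

The matrix $-\diag(|w|)G$ is symmetric by \eqref{eq:sym}, and it is not positive semidefinite. It thus has a negative principal minor, and so does $-G$. Step 2 gives amplifiers at some $k\in C_+$ and some $l\in C_-$. By \eqref{eq:chain} and \eqref{eq:sym}, a chain from $k$ to $l$ with all $\alpha_j\ne0$ has $\Sigma_{21}/\Sigma_{12}=w_k/w_l<0$. Hence (b) holds.
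\end{proof}

\section{Hard Min-Max Problems}\label{app:minmax}
A \emph{min-max problem} is a function $\Psi$ on a box whose variables are declared maximizing or minimizing. Its field is $\partial_i\Psi$ for the former and $-\partial_i\Psi$ for the latter. All functions below have $C^2$ norm at most $\poly$ on every box. Let $\chi$ be the $C^2$ step function that equals $0$ on $(-\infty,0]$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ on $[1,\infty)$.

The following construction is adapted from \cite{BC}. Let $u:\R^m\to\R^m$ be a field, let $\delta=1/\poly<1$, and let $\Theta=M^{-1}\mathbb Z\cap[-M^2,M^2]$. For $j\le m$ and $\theta\in\Theta$, introduce a maximizing vector $x^{j\theta}$ and a minimizing vector $y^{j\theta}$ in $[0,1]^m$. With $d^{j\theta}=x^{j\theta}-y^{j\theta}$, set
\begin{gather}
O_j=\sum_\theta|d^{j\theta}|^2,\quad \zeta_j=\chi(O_j-m-1),\quad s_j=\chi\big(u_j(\zeta)/\delta\big),\quad H_j=\sum_\theta\ip{u(y^{j\theta})}{d^{j\theta}},\notag\\
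\Psi=\sum_js_jH_j-\sum_{j,\theta}\theta\,|d^{j\theta}|^2.\label{eq:psi}
\end{gather}

\begin{property}\label{p:bc}
There are $M=\poly$ and $\delta'=1/\poly$ such that, at every $\delta'$-solution of \eqref{eq:psi}, either $\zeta$ or one of the $x^{j\theta}$ is a $\delta$-solution for $u$ on $[0,1]^m$.
\end{property}
\begin{proof}
Let $\Lambda\ge1$ bound $|u|$ and $\|Du\|$ on the cube. Put $\Delta_j=\sum_iH_i\,\partial s_i/\partial O_j$. Dropping superscripts, the fields of $x$ and $y$ are
\[
s_ju(y)+2(\Delta_j-\theta)d\qquad\text{and}\qquad s_j\big(u(y)-Du(y)^\top d\big)+2(\Delta_j-\theta)d .
\]
Test the first in the feasible direction $-d$ and the second in the feasible direction $d$. This gives
\begin{equation}\label{eq:d}
|\Delta_j-\theta|\,|d|\le\sqrt m\,(\Lambda s_j+\delta').
\end{equation}
Number the elements of $\Theta$ as $r=0,1,\dots$ by increasing distance to $\Delta_j$. The $r$th is at distance at least $r/(2M)$. Since also $|d|\le\sqrt m$, we get $|H_j|=O(\sqrt m\,\Lambda^2M\log M)$. As $|\partial s_i/\partial O_j|\le4\Lambda/\delta$, a large polynomial $M$ ensures $|\Delta_j|\le M^2-1$. We also require $M\delta^3\ge32\Lambda^2(m+2)$, and we take $\delta'\le\delta/4$ with $8mM^2\delta'^2\le1$.

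If $u_j(\zeta)<-\delta$, then $s_j=0$. By \eqref{eq:d}, $O_j\le m+8mM^2\delta'^2\le m+1$, so $\zeta_j=0$.

If $u_j(\zeta)>\delta$, then $s_j=1$. At least $M\delta/8$ values of $\theta$ lie within $\delta/8$ of $\Delta_j$. If one of them has $|d|\le\delta/(2\Lambda)$, then each coordinate of the field of $x$ is within $3\delta/4$ of $u(x)$, and $x$ is a $\delta$-solution for $u$. Otherwise $O_j\ge M\delta^3/(32\Lambda^2)\ge m+2$, so $\zeta_j=1$.
\end{proof}

\begin{property}\label{p:sub}
Let $\Psi(z)=\Psi_0(z,f(z))$. Add a maximizing vector $t$ and a minimizing vector $\lambda$, in suitable boxes. Then every $\delta'$-solution of $\Psi_0(z,t)+\ip\lambda{f(z)-t}$, with $\delta'<1$, gives a $(\poly\cdot\delta')$-solution $z$ of $\Psi$.
\end{property}
\begin{proof}
Let $|t_i|\le A$ with $A\ge1+\sup|f|_\infty$, and then $|\lambda_i|\le A'$ with $A'\ge1+\sup|\partial_t\Psi_0|_\infty$. The fields of $t$ and $\lambda$ are $\partial_t\Psi_0-\lambda$ and $t-f(z)$. If $\lambda_i=\pm A'$, then $t_i=\mp A$, which forces $\lambda_i=\mp A'$. So $\lambda$ is interior and $|t-f(z)|_\infty\le\delta'$. Hence $t$ is interior and $|\lambda-\partial_t\Psi_0|_\infty\le\delta'$. The chain rule concludes.
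\end{proof}

\begin{property}[cf.\ \cite{BCCH1}]\label{p:qminmax}
It is PPAD-hard to find a $(1/\poly)$-solution of a quadratic min-max problem with tame rational coefficients.
\end{property}
\begin{proof}
In \textsc{Pure-Circuit}, each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A NOR gate must output $1$ if both inputs are $0$, and $0$ if one input is $1$. A PURIFY gate has one input and two outputs. At least one output must be Boolean, and a Boolean input must be copied to both. This problem is PPAD-complete \cite[Theorem 2.1]{Pure}.

Give the output of a NOR gate with inputs $i,j$ the field $\frac12-z_i-z_j$. Give the outputs of a PURIFY gate with input $i$ the fields $z_i-\frac14$ and $z_i-\frac34$. Reading values in $(0,1)$ as $\bot$, every $\frac15$-solution of this affine field $u$ solves the circuit.

Form \eqref{eq:psi}, and apply Property~\ref{p:sub} to $s$, then to $\zeta$, then to $O$. A product of two affine forms is a difference of squares. So the result is a quadratic polynomial plus $\poly$ terms $z_i\psi(l(z))$, where $l$ is affine and $\psi$ is $\chi$ or a multiple of the square. Let $\hat\psi$ be a primitive of $\psi$. Replace each such term by
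\[
\big(\hat\psi(l(z)+\eta z_i)-\hat\psi(l(z))\big)/\eta,\qquad\eta=1/\poly .
\]
This changes the field by at most $\poly\cdot\eta$. The nonquadratic terms now have the form $\varphi(l(z))$, where $|l|\le A=\poly$ and $\varphi'$ is $\poly$-Lipschitz on $[-A,A]$.

Interpolate $\varphi'$ to accuracy $1/\poly$ by $c_0+\sum_rc_r(t-t_r)_+$, with $\poly$ nodes $t_r\in[-A,A]$. Replace $\varphi(l)$ by
\[
c_0l+\sum_rc_r\big(p_r(l-t_r)-p_r^2/2\big),
\]
where $p_r\in[0,2A]$ is a new variable, maximizing if $c_r>0$ and minimizing otherwise. Its field is $|c_r|(l-t_r-p_r)$. At a $\delta'$-solution we therefore have $|c_r|\,|p_r-(l-t_r)_+|\le\delta'$. The field of the old variables is thus reproduced to any prescribed inverse polynomial accuracy, and the new function is quadratic.
\end{proof}

\section{Proofs of the Theorems}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Properties~\ref{p:mono} and~\ref{p:minimax} to the successive components, each with accuracy $\varepsilon/(2P)$. This gives the two algorithms. PLS is closed under polynomial time Turing reductions \cite{BJ}. With Property~\ref{p:ppad}, this puts type II in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ and type III in PPAD.

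Finding a $\delta$-solution for $Gz+b$ on $[0,1]^m$, with $G$ symmetric and rational $G,b,\delta$ in binary, is CLS-hard \cite{QP}. After scaling, all coefficients lie in $[-1,1]$. For a rule of type II, Properties~\ref{p:structure}(i) and~\ref{p:build} reduce this problem to $\Nash(\I)$.

For type III, start from Property~\ref{p:qminmax} and multiply the fields of the minimizing variables by $\kappa$. By Properties~\ref{p:structure}(ii) and~\ref{p:build}, $\Nash(\I)$ is PPAD-hard for some $\varepsilon=1/\poly$. Finally, play $\lceil1/\varepsilon\rceil$ copies of the environment in succession, redrawing all states from $\mu_0$ between copies. Exploitability is additive over the copies. So a profile with $\phi\le1$ has exploitability at most $\varepsilon$ in one of them, and we can decode and test each copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
The upper bound follows from Properties~\ref{p:mono} and~\ref{p:minimax}. For the lower bound we use the following result of Babichenko \cite{Bab}, which builds on \cite{HPV}. There are constants $L_0,\varepsilon_0>0$ such that a randomized algorithm needs $2^{\Omega(d)}$ evaluations to find, with probability $2/3$, a point with $|f(x)-x|_\infty\le\varepsilon_0$ for every map $f:[0,1]^d\to[0,1]^d$ that is $L_0$-Lipschitz in the sup norm. Below, $\poly$ means polynomial in $d$, uniformly in $f$.

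\emph{A smooth field.} We use the averaging device of \cite{DGP}. The variables are $x\in[0,1]^d$ and $\beta^r\in[0,1]^{d\times A}$ for $1\le r\le A'$. Give $\beta^r_{ij}$ the field $x_i-(j-1+r/A')/A$. For $v\in\{0,1\}^{d\times A}$, let $\hat x(v)_i=A^{-1}\sum_jv_{ij}$. Give $x$ the field
\[
\frac1{A'}\sum_r\sum_v\big(f(\hat x(v))-\hat x(v)\big)\prod_{i,j}\chi\big(1-4|\beta^r_{ij}-v_{ij}|\big).
\]
The products are $C^2$, and for different $v$ their supports are at distance at least $1/2$. So the whole field $u$ has $C^2$ norm $\poly$, and its restriction to a ball of radius $1/5$ is determined by $A'$ evaluations of $f$.

Let $\delta=1/(3AA')$ and consider a $\delta$-solution. Each $x_i$ is within $\delta$ of at most one threshold $(j-1+r/A')/A$. Hence, for all but at most $d$ values of $r$, the vector $\beta^r$ is Boolean and $|\hat x(\beta^r)-x|_\infty\le1/A$. The field of $x$ is therefore within $(L_0+1)/A+2d/A'$ of $f(x)-x$ in the sup norm. Since $f$ maps into the cube, $|f(x)-x|_\infty$ is at most $\delta$ plus this error. For suitable $A=O(1)$ and $A'=O(d)$, it is at most $\varepsilon_0$.

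\emph{The environment.} Form $\Psi$ from $u$ by \eqref{eq:psi}. It evaluates $u$ at $\poly$ points, which are $\poly$-Lipschitz functions of the variables and do not involve $f$. So, for some $r_0=1/\poly$, the restriction of $\Psi$ to any ball of radius $r_0$ is determined by $\poly$ evaluations of $f$.

Use Property~\ref{p:sub} to replace the minimizing arguments of $\Psi$ by maximizing copies. The problem becomes $\Psi(z_S)$ plus a known bilinear function, where $S$ is the set of maximizing variables. Write $\Psi(z_S)=\Lambda|z_S|^2-c_0(z_S)$, with $\Lambda=\poly$ so large that $\nabla^2c_0\succeq I$. The field is now that of a known quadratic min-max problem, minus $\nabla c_0$.

Properties~\ref{p:structure}(ii) and~\ref{p:build}, followed by repetition as above, give an environment of horizon $\poly$. From any profile with $\phi\le1$ we obtain $\poly$ candidate points, one of which is an $\varepsilon_0$-fixed point of $f$. Only the cost $c_S$ of the move of block $S$ depends on $f$.

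\emph{Simulating a query.} In the probe stage, the location distribution and the expected bonus are affine in $a$, for any outcome distributions $q'$. So, in each copy, a query asks for a grid maximizer of $\ip{g}{a}-c_S(a)$ for a known vector $g$, and for its cost. The rest of the answer is then known.

The function $c_S$ is $1$-strongly convex and $\poly$-smooth. Whatever $g$ is, $\poly$ projected gradient steps give a point within $r_0'/2$ of the maximizer $a^*$ on the cube, where $r'_0=r_0/\poly$ accounts for the rescaling of the box. By \eqref{eq:menu} and strong convexity, every grid maximizer is within $\sqrt2\,\eta$ of $a^*$. We may take $\eta=1/\poly$ so small that this is at most $r'_0/2$. Revealing $c_S$ on one ball of radius $r'_0$ then determines the exact answer.

Each query is thus simulated by $\poly$ evaluations of $f$, so $2^{\Omega(d)}$ queries are necessary. Given a large $N$, take $d=N^{\Omega(1)}$ and pad the horizon with idle steps.
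\end{proof}
\end{document}
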